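\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ropt}{R^{\mathrm{BO}}_{\mathrm{Opt}}}

\title{A Short Proof of Asymptotic Bayes Optimality\\ for Sparse Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the means of $n$ Poisson counts come from a sparse mixture of two Gamma distributions, and that we wish to identify the component behind each count. Paul and Chakrabarti proved that a testing rule built from a one-group global-local prior has Bayes risk asymptotically within an explicit factor of the Oracle risk, whether the global shrinkage parameter is tuned or estimated. We give a single short proof of both results. The idea is to treat the count as a real variable. The posterior shrinkage weight is monotone in this variable, and its limits at two non-integer points show that the rule compares each count with a fixed cutoff. No estimate of the posterior at small counts is needed. The proof gives the same constant under weaker assumptions, and shows that this constant is the exact limit of the risk ratio whenever the cutoff is not an integer.

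\medskip
\noindent\textbf{\textit{Keywords---}} Quasi-sparse counts, multiple testing, Bayes Oracle, global-local prior, empirical Bayes, monotone likelihood ratio
\end{abstract}

\section{Introduction}

Counts of rare events over many locations are typically close to zero, with a few much larger values. Finding the locations with an elevated rate is a sparse multiple testing problem. A two-group mixture prior describes this situation directly, but continuous one-group shrinkage priors are often easier to compute with. It is therefore natural to ask how much a one-group rule loses when the two-group model is true.

For normal means, Bogdan et al.\ \cite{BCFG} made such comparisons precise by taking the risk of the Bayes Oracle as the benchmark. Carvalho et al.\ \cite{CPS} suggested thresholding the posterior shrinkage weight of the horseshoe prior, and Datta and Ghosh \cite{DG} showed that this attains the Oracle risk up to a constant. Ghosh et al.\ \cite{GTGC} extended the result to a wide class of priors, and Ghosh and Chakrabarti \cite{GC} obtained the constant $1$ for priors of horseshoe type. For Poisson counts, Datta and Dunson \cite{DD} introduced a Gamma scale mixture prior and a thresholding rule, and studied its type I error. Hamura et al.\ \cite{HIS} studied the tail robustness of related priors.

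The comparison with the Oracle for counts is due to Paul and Chakrabarti \cite{PC}. Their Theorem 1 bounds the limiting risk ratio when the global parameter $\tau$ tends to zero, and their Theorem 3 gives the same bound for an empirical Bayes choice of $\tau$. Theirs are the only earlier proofs that we know of. For the type I error they bound the posterior normalizing constant from below and deduce a moment inequality for small counts. This is where they need the tail index $a$ of the prior to exceed $1$. For the type II error they use a Beta limit of the posterior at counts larger than $a$, and construct a dominating function to pass to the limit in a negative binomial series. The empirical Bayes result takes two further error bounds. These use monotonicity of the shrinkage weight in $\tau$ and estimates for both tails of the estimator, following the pattern of \cite{GTGC}.

We keep two ingredients of \cite{PC}, namely the Beta limit and Markov's inequality for a null count. Our observation is that the Beta limit holds for every \emph{real} $y>a$, and that in this form it controls both kinds of error. The limiting weight crosses the rejection level at a point $b>a$. The interval $(a,b)$ may contain no integer, but any real point in it bounds the weights of all smaller counts, because the weight increases with $y$. This monotonicity is the classical consequence of a monotone likelihood ratio (see Karlin and Rubin \cite{KR}), and we prove it in one line. It follows that, away from $b$, the decisions are the same for all $\tau$ below a fixed level. An estimated $\tau$ then requires only a second moment bound.

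Sections \ref{sec:two} and \ref{sec:one} set up the model and the rules. Section \ref{sec:res} states the results and Section \ref{sec:conc} discusses them. The complete proofs, which rely on no result from the papers above, are in Section \ref{sec:proofs}.

\subsection{Notation}
We write $Ga(\alpha,s)$ for the Gamma distribution with shape $\alpha$ and scale $s$. A Poisson count whose mean has this distribution is negative binomial, $NB(\alpha,\frac1{1+s})$, with expectation $\alpha s$ and mass function
\begin{equation}\label{eq:nb}
f_s(y)=\binom{y+\alpha-1}{y}\Big(\frac{s}{1+s}\Big)^{y}\Big(\frac1{1+s}\Big)^{\alpha},\qquad y=0,1,2,\dots.
\end{equation}
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$.

\section{The two-group model and its Oracle}\label{sec:two}

Let $(\nu_i,\theta_i,Y_i)$, $i=1,\dots,n$, be independent triples with
\[
\nu_i\sim \mathrm{Bernoulli}(p),\qquad \theta_i\mid\nu_i\sim Ga(\alpha,\beta+\nu_i\delta),\qquad Y_i\mid\theta_i,\nu_i\sim Poi(\theta_i).
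\]
We observe the $Y_i$ and test $H_{0i}:\nu_i=0$ against $H_{1i}:\nu_i=1$. Thus $Y_i$ has mass function $f_\beta$ under $H_{0i}$ and $f_{\beta+\delta}$ under $H_{1i}$. The Bayes risk of a rule is its expected number of wrong decisions. It is minimized by the Bayes Oracle, which picks the more probable value of $\nu_i$ given $Y_i$, and the minimum is
\begin{equation}\label{eq:oracle}
\Ropt=n\sum_{y\ge0}\min\{(1-p)f_\beta(y),\,pf_{\beta+\delta}(y)\}.
\end{equation}

\noindent\textbf{Assumption 1.} The parameters $\alpha,\delta>0$ are fixed, while $p\in(0,1)$ and $\beta>0$ depend on $n$, with $p\to0$ and $\beta=o(p)$.

\medskip
This includes the regime of \cite{PC}, where $\beta\propto p^{C_1}$ for some $C_1>1$.

\section{Testing rules based on one-group priors}\label{sec:one}

The rules are computed from a working prior under which, given $\tau>0$ and independently over $i$,
\[
\theta_i\mid\lambda_i\sim Ga(\alpha,\lambda_i^2\tau^2),\qquad \lambda_i^2\sim\pi_1,\qquad \pi_1(t)=Kt^{-a-1}L(t).
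\]
Here $\pi_1$ is a fixed probability density on $(0,\infty)$.

\medskip
\noindent\textbf{Assumption 2.} We have $a>0$, and $L$ is a positive, bounded, measurable function with $\lim_{t\to\infty}L(t)\in(0,\infty)$.

\medskip
The conditions on $L$ are (A1) and (A2) of \cite{PC}, where $a>1$ is also required.

Put $\kappa_i=1/(1+\lambda_i^2\tau^2)$. The substitution $t=u/\{\tau^2(1-u)\}$ shows that the prior density of $1-\kappa_i$ at $u$ is $K\tau^{2a}u^{-a-1}(1-u)^{a-1}L(t)$. By \eqref{eq:nb}, the likelihood of $Y_i=y$ is proportional to $u^y(1-u)^\alpha$. The posterior density of $1-\kappa_i$ is therefore
\begin{equation}\label{eq:post}
g_{y,\tau}(u)\ \propto\ u^{y-a-1}(1-u)^{a+\alpha-1}L\Big(\frac{u}{\tau^2(1-u)}\Big),\qquad 0<u<1.
\end{equation}
For every real $y\ge0$, the right side is a probability density times a bounded positive function, so it can be normalized. We may thus define
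\[
w_\tau(y)=\int_0^1u\,g_{y,\tau}(u)\,du\qquad\text{for all real }y\ge0.
\]
At an observed count this is the shrinkage weight $1-\EE(\kappa_i\mid Y_i,\tau)$. The rule of \cite{PC} is
\begin{equation}\label{eq:rule}
\text{reject $H_{0i}$ if and only if}\quad w_\tau(Y_i)>c,\qquad\text{where } c=\frac{\delta}{2(\delta+1)}.
\end{equation}
Its empirical Bayes version replaces $\tau$ by
\begin{equation}\label{eq:tauhat}
\widehat\tau=\frac{\max\{1,S\}}{n},\qquad S=\#\{i:Y_i\ge1\},
\end{equation}
an estimator that \cite{PC} adapted from Yano et al.\ \cite{YKK}. Both rules are evaluated under the two-group model of Section \ref{sec:two}.

\section{Theoretical results}\label{sec:res}

From now on $Y\sim NB(\alpha,\frac1{\delta+1})$ and
\[
b=2a+\alpha-\frac{2(a+\alpha)}{\delta+2}=a+\frac{(a+\alpha)\delta}{\delta+2}.
\]
We use only two properties of this number:
\begin{equation}\label{eq:b}
b>a\qquad\text{and}\qquad \frac{b-a}{b+\alpha}=c.
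\end{equation}

\subsection{Asymptotic Bayes risk of the one-group rules}

\begin{thm}\label{thm:tun}
Let Assumptions 1 and 2 hold, and let $\tau=\tau_n>0$ be any deterministic sequence tending to zero. Then the Bayes risk $R$ of the rule \eqref{eq:rule} satisfies
\begin{equation}\label{eq:main}
1\le(\delta+1)^\alpha\,\PP(Y<b)\le\liminf_{n\to\infty}\frac{R}{\Ropt}\le\limsup_{n\to\infty}\frac{R}{\Ropt}\le(\delta+1)^\alpha\,\PP(Y\le b).
\end{equation}
\end{thm}

\begin{thm}\label{thm:eb}
Under Assumptions 1 and 2, the Bayes risk $R$ of the rule \eqref{eq:rule} with $\tau=\widehat\tau$ also satisfies \eqref{eq:main}.
\end{thm}

The outer bounds in \eqref{eq:main} are the conclusions of Theorems 1 and 3 of \cite{PC}. The conditions $a>1$ and $\beta\propto p^{C_1}$ of those theorems have been relaxed to $a>0$ and $\beta=o(p)$. The further condition $p\propto n^{-\epsilon}$, $0<\epsilon<1$, of the empirical Bayes theorem has been dropped.

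\begin{rem}
If $b$ is not an integer, \eqref{eq:main} gives the exact limit
\[
\lim_{n\to\infty}\frac{R}{\Ropt}=\sum_{y=0}^{\lfloor b\rfloor}\binom{y+\alpha-1}{y}\Big(\frac{\delta}{\delta+1}\Big)^y.
\]
The limit is $1$ when $b<1$. For the horseshoe prior, where $a=\frac12$ and $L(t)=t/(1+t)$, this condition reads $\alpha\delta<1$. If instead $a\ge1$, then $b>1$ and the limit inferior is at least $1+\alpha\delta/(\delta+1)$. For example, $(a,\alpha,\delta)=(1.1,1.1,0.5)$ gives $b=1.54$ and the limit $41/30\approx1.367$. Table 1 of \cite{PC} lists $1.058$ for these parameters, which does not agree with the formula in their theorem.
\end{rem}

\subsection{The rejection region for small $\tau$}

The following lemma is all that we need to know about the posterior.

\begin{lem}\label{lem:cut}
Under Assumption 2, there is $\tau_0>0$, depending only on $\pi_1$, $\alpha$ and $\delta$, such that for all $\tau\in(0,\tau_0]$ and all integers $y\ge0$,
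\[
w_\tau(y)<c\quad\text{if } y<b,\qquad\qquad w_\tau(y)>c\quad\text{if } y>b.
\]
\end{lem}

\section{Concluding remarks}\label{sec:conc}

Lemma \ref{lem:cut} explains why no relation between $\tau$ and $p$ is needed for counts, in contrast with normal means. Once $\tau\le\tau_0$, its value can affect only the decision at a count equal to $b$. The constant in \eqref{eq:main} also has a simple meaning. Asymptotically the Oracle misses only the signals with count zero, while the one-group rule misses those with count below $b$, and possibly those with count equal to $b$.

Paul and Chakrabarti \cite{PC} ask what happens when $\tau$ is given a prior. The lemma answers this for priors supported in $(0,\tau_0]$. The full Bayes weight is then an average of $w_\tau(Y_i)$ over $\tau\le\tau_0$, so it obeys the same inequalities, and the proof below gives \eqref{eq:main} on taking $\rho_n=0$. Priors with larger support, such as the half-Cauchy, would require control of the posterior of $\tau$ and are not treated here.

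\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
First, $w_\tau$ is nondecreasing on $[0,\infty)$. Indeed, let $U$ have density $g_{y,\tau}$, put $w=\EE U=w_\tau(y)$, and let $s>0$. Since $g_{y+s,\tau}(u)\propto u^sg_{y,\tau}(u)$,
\[
w_\tau(y+s)-w=\frac{\EE[(U-w)U^s]}{\EE U^s}=\frac{\EE[(U-w)(U^s-w^s)]}{\EE U^s}\ge0.
\]

Next, fix a real $y>a$. Then $u^{y-a-1}(1-u)^{a+\alpha-1}$ is integrable on $(0,1)$. The remaining factor in \eqref{eq:post} is bounded, and for every $u$ it tends to the same positive constant as $\tau\to0$. By dominated convergence,
\[
\lim_{\tau\to0}w_\tau(y)=\frac{\int_0^1u^{y-a}(1-u)^{a+\alpha-1}\,du}{\int_0^1u^{y-a-1}(1-u)^{a+\alpha-1}\,du}=\frac{y-a}{y+\alpha}.
\]

This limit is strictly increasing in $y$, and by \eqref{eq:b} it equals $c$ at $b>a$. Choose real numbers $b_-\in(a,b)$ and $b_+>b$ so close to $b$ that $[b_-,b_+]$ contains no integer other than possibly $b$. There is $\tau_0>0$ such that $w_\tau(b_-)<c<w_\tau(b_+)$ for all $\tau\le\tau_0$. Every integer below $b$ is below $b_-$, and every integer above $b$ is above $b_+$, so monotonicity finishes the proof.
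\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:tun} and \ref{thm:eb}]
By Markov's inequality,
\begin{equation}\label{eq:null}
\PP(Y_i\ge1\mid\nu_i=0)\le\alpha\beta=o(p).
\end{equation}

\emph{The Oracle.} For $p\le\frac12$ the term $y=0$ of the sum in \eqref{eq:oracle} equals $pf_{\beta+\delta}(0)$, because $f_s(0)=(1+s)^{-\alpha}$ decreases in $s$. By \eqref{eq:null}, the other terms add up to at most $\alpha\beta$. Hence
\begin{equation}\label{eq:oraclelim}
\frac{\Ropt}{np}\longrightarrow(\delta+1)^{-\alpha}=\PP(Y=0).
\end{equation}

\emph{The global parameter.} Let $T$ denote $\tau_n$ or $\widehat\tau$, and put $\rho_n=\PP(T>\tau_0)$, with $\tau_0$ from Lemma \ref{lem:cut}. We claim that $\rho_n=o(p)$. If $T=\tau_n$, then $\rho_n=0$ for large $n$. If $T=\widehat\tau$, note that $S$ in \eqref{eq:tauhat} is binomial with parameters $n$ and $q\le p+\alpha\beta=O(p)$. So for $n\ge1/\tau_0$,
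\[
\rho_n=\PP(S>n\tau_0)\le\frac{\EE S^2}{n^2\tau_0^2}\le\frac{q^2+q/n}{\tau_0^2}=o(p).
\]

\emph{The risk.} On the event $\{T\le\tau_0\}$, Lemma \ref{lem:cut} shows that $H_{0i}$ is accepted if $Y_i<b$, in particular if $Y_i=0$, and is rejected if $Y_i>b$. On this event, therefore, test $i$ errs whenever $\nu_i=1$ and $Y_i<b$. It can err only if either $\nu_i=1$ and $Y_i\le b$, or $\nu_i=0$ and $Y_i\ge1$. Averaging the error probabilities over $i$ and using \eqref{eq:null}, we get
\[
p\sum_{0\le y<b}f_{\beta+\delta}(y)-\rho_n\ \le\ \frac Rn\ \le\ p\sum_{0\le y\le b}f_{\beta+\delta}(y)+\alpha\beta+\rho_n.
\]
Since $\beta\to0$, the two finite sums tend to $\PP(Y<b)$ and $\PP(Y\le b)$, and the other terms are $o(p)$. Dividing by $p$ and comparing with \eqref{eq:oraclelim} gives the bounds on the limit inferior and limit superior in \eqref{eq:main}. The first inequality there holds because $b>0$ implies $\PP(Y<b)\ge\PP(Y=0)$.
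\end{proof}

\end{document}
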